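\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts,hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\title{Covering the sphere from a random list of caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{abstract}
  We solve asymptotically the set cover problem in which the
  $n$-dimensional sphere has to be covered by caps selected from a
  random list. The caps have a fixed acute radius and independent
  uniform centers, and their total density lies between $n^2$ and
  $\exp(n^\gamma)$ for a fixed $\gamma<1/3$. With high probability the
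  best subcover has density $(1/2+o(1))\,n\ln n$, while the linear
  programming relaxation gives density $1+o(1)$. The greedy algorithm,
  run on an initial part of the list, is asymptotically optimal. So no
  method of selection from such a list improves the leading term of
  Dumer's bound. We also show that, for fixed $0<a<1/2$, every
  sequential algorithm that picks each center from $n^{an}$ fresh
  random candidates, or places it with a uniform random error of size
  $n^{-a}$, needs density at least $(1/2-a-o(1))\,n\ln n$. The same
  results hold for unit balls in suitable flat tori.
\end{abstract}

\maketitle

\section{Introduction}

Let $S^n\subseteq\R^{n+1}$ be the unit sphere with spherical distance
$d$ and uniform probability measure $\omega$. We write
\[
B(y,s)=\{x\in S^n : d(x,y)\le s\}
\]
for the \emph{cap} with center $y$ and radius $s$, and $\omega_s$ for
its measure. Throughout, the radius $r\in(0,\pi/2)$ is fixed and
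$n\to\infty$. The \emph{density} of a family of $N$ caps of radius $r$
is $N\omega_r$.

Rogers \cite{Rogers1957,Rogers1963} constructed coverings of Euclidean
space and of spheres by equal balls. His bound $(1+o(1))\,n\ln n$ for
the density was extended to all acute caps by B\"or\"oczky and
Wintsche \cite{BW} and halved by Dumer \cite{Dumer}. The classical
lower bound of Coxeter, Few and Rogers \cite{CFR} for Euclidean space
is linear in $n$. The central question is whether the logarithm can be
removed. Almost all caps in Dumer's covering are independent and
uniform, so it is natural to draw many more caps than necessary and to
optimize over them.

Given a list $P=(P_1,\ldots,P_m)$ of points of $S^n$, let
\[
\mathcal N(P,r)=\min\Bigl\{|I| : \bigcup_{i\in I}B(P_i,r)=S^n\Bigr\}.
\]
This is an instance of \textsc{set cover}. Its linear programming
relaxation is
\[
\mathcal N^*(P,r)=\min\Bigl\{\sum_{i=1}^m \xi_i : \xi_i\ge0,\
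\sum_{i:\,x\in B(P_i,r)}\xi_i\ge1\text{ for all }x\in S^n\Bigr\}.
\]

\begin{theorem}
\label{thm:list}
Fix $r\in(0,\pi/2)$ and $\gamma\in(0,1/3)$. Let $P_1,\ldots,P_m$ be
independent uniform points of $S^n$, where
$n^2\le m\omega_r\le\exp(n^\gamma)$. Then with probability $1-o(1)$
\[
\omega_r\,\mathcal N^*(P,r)=1+o(1)
\qquad\text{and}\qquad
\omega_r\,\mathcal N(P,r)=\Bigl(\frac12+o(1)\Bigr)n\ln n,
\]
and the greedy algorithm (Algorithm~\ref{algo:greedy}), which uses only
the first $\lceil n^2/\omega_r\rceil$ points of the list, returns a
covering by $(1+o(1))\,\mathcal N(P,r)$ caps.
\end{theorem}

The main assertion is the lower bound for $\mathcal N(P,r)$. It
applies to every method of selection, with the whole list known in
advance and with unlimited computation. Its proof starts from a result
on sequential constructions, in which much more choice per cap is
allowed.

\begin{theorem}
\label{thm:sequential}
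Fix $r\in(0,\pi/2)$ and $a,\beta>0$ with $a+\beta<1/2$. Let
$Y_1,\ldots,Y_N$ be random points of $S^n$ with
$N\omega_r\le\beta n\ln n$. Suppose that the conditional distribution
of each $Y_i$, given $Y_1,\ldots,Y_{i-1}$, is at most
$n^{an}\omega$. Then with probability $1-o(1)$ the caps $B(Y_i,r)$ do
not cover $S^n$, and at least $c/\omega_r$ further caps of radius $r$
are needed to complete them to a covering. Here
$c=c(r,a,\beta)>0$.
\end{theorem}

We prove Theorem~\ref{thm:sequential} in Section~\ref{sec:sequential}
and Theorem~\ref{thm:list} in Section~\ref{sec:list}. In
Section~\ref{sec:applications} we apply the results to greedy
algorithms of limited precision, to multiple coverings from longer
lists, and to Euclidean space.

Our starting point is the paper of Rolfes and Vallentin \cite{RV}. They
carried Chv\'atal's analysis \cite{Chvatal} of the greedy algorithm
over to compact metric spaces and obtained sphere coverings of density
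$(1+o(1))\,n\ln n$; see also Nasz\'odi \cite{Naszodi}. They suggested
that the hardness of approximating \textsc{set cover} \cite{DS} is what
stands in the way of better geometric bounds. Worst-case hardness by
itself says nothing about the particular instances that the sphere
produces. Theorem~\ref{thm:list} gives an unconditional barrier on
such instances: their integrality gap is $(1/2+o(1))\,n\ln n$, and the
greedy algorithm attains it.

The closest earlier lower bound is due to Bukh, Gao, Liu, Pikhurko and
Sun \cite[Theorem 1.3]{BGLPS}. They showed that Poisson distributed
translates of any convex body are unlikely to cover a packing torus at
density below $(1/2-o(1))\,n\ln n$. In that result nothing is selected
or adapted. For balls, Theorem~\ref{thm:sequential} allows the centers
to depend strongly on each other, and Theorem~\ref{thm:list} excludes
doubly exponentially many configurations at once. Lower bounds of order
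$n\ln n$ for specially constructed convex bodies were recently obtained
by Li and Liu \cite{LL} for lattice coverings and in \cite{OpenAI} for
translative coverings. They do not apply to the ball. Our theorems
concern the ball but restrict the choice of centers, and the question
for unrestricted coverings remains open.

In \cite{RV} the greedy algorithm is analyzed through a feasible
solution of the dual linear program. We also construct a dual solution,
but ours is supported on the \emph{uncovered} set. It is a stopped and
adaptive version of the classical martingale of random covering theory
\cite[Chapter 11]{Kahane}. The main geometric step,
Lemma~\ref{lem:volume}, shows that even an adaptive strategy can tie
the fate of a point to that of only very few other points. To pass to
lists we expose a random thin covering one center at a time and use
relative entropy, a device familiar from lower tail problems such as
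\cite{KS}. A small fraction of the centers may then be too predictable
for the martingale, and we escape from their caps by a short move.

\section{Proof of Theorem~\ref{thm:sequential}}
\label{sec:sequential}

From now on $n$ is sufficiently large. Implied constants and error
terms depend only on the fixed parameters, such as $r$, $a$, $\beta$
and $\gamma$. We put
\[
\varepsilon=\frac1{n\ln n},\qquad \delta=\frac{\ln^4n}{n},\qquad
R=r+\varepsilon,\qquad r_-=r-\delta .
\]

We need three standard facts. First,
\begin{equation}
\label{eq:growth}
\omega_{ts}\le t^n\omega_s\qquad(t\ge1)
\end{equation}
by the Bishop--Gromov inequality; see also \cite{BW}. Hence
$\omega_{r\pm2\varepsilon}=(1+o(1))\omega_r$, and
$\omega_s\ge(s/\pi)^n$ for $s\le\pi$. In particular
$1/\omega_r=e^{O(n)}$, and there is a set $Z\subseteq S^n$ of
$e^{O(n\ln n)}$ points such that every point of $S^n$ is within
distance $n^{-3}$ of $Z$. Second, $\omega_s/\sin^ns$ is increasing on
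$(0,\pi/2)$, because it is proportional to
$\int_0^1t^{n-1}(1-t^2\sin^2s)^{-1/2}\,dt$. Hence
\begin{equation}
\label{eq:deep}
\omega_{r_-+n^{-2}}\le e^{-\Omega(\ln^4n)}\,\omega_r .
\end{equation}
Third, if $v$ is uniform on $S^{n-1}$ and $v'$ is a fixed unit vector,
then
\begin{equation}
\label{eq:concentration}
\Prob(v\cdot v'\ge t)\le e^{-nt^2/2}\qquad(t\ge0),
\end{equation}
see \cite[Lemma 2.2]{Ball}.

We prove a stronger form of Theorem~\ref{thm:sequential}, in which a
step may be skipped. We write $Y_i=*$ for a skipped step and
$L(y,y',s)=B(y,s)\cap B(y',s)$.

\begin{proposition}
\label{prop:dual}
For $a,\beta>0$ with $a+\beta<1/2$ there is $c>0$ with the following
property. Let $N\omega_r\le\beta n\ln n$, and let $Y_1,\ldots,Y_N$ take
values in $S^n\cup\{*\}$ and be adapted to a filtration
$(\mathcal F_i)$. Suppose that the measures
$\pi_i(A)=\Prob(Y_i\in A\mid\mathcal F_{i-1})$ on $S^n$ satisfy
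$\pi_i\le n^{an}\omega$. Then with probability $1-o(1)$ there is a
measure $\nu$ on $S^n$ that vanishes on $B(Y_i,R)$ whenever
$Y_i\ne*$, and satisfies
\begin{equation}
\label{eq:dual}
\nu(S^n)\ge c,\qquad
\nu(L(y,y',s))\le2\,\omega(L(y,y',s+n^{-2}))+n^{-cn}
\end{equation}
for all $y,y'\in S^n$ and $s\ge0$.
\end{proposition}

Taking $y=y'$ in \eqref{eq:dual} gives
\begin{equation}
\label{eq:capmass}
\nu(B(y,R))\le3\omega_r\qquad\text{for all }y\in S^n .
\end{equation}
So at least $c/(3\omega_r)$ caps are needed to cover what is left, and
Theorem~\ref{thm:sequential} follows.

The proposition rests on three lemmas. The first one says that there
are few caps which receive noticeable mass from a given diffuse measure
and receive almost all of it close to their boundary. The argument is
related to the use of Macbeath regions in \cite{BL}.

\begin{lemma}
\label{lem:volume}
Let $K\ge1$, and let $\mu$ be a measure on $S^n$ with $\mu\le K\omega$
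and $\mu(S^n)\le n^2$. Then the set
\[
H(\mu)=\bigl\{x\in S^n:\mu(B(x,R))\ge n^{-5},\
\mu(B(x,r_-))\le e^{-\ln^3n}\bigr\}
\]
satisfies $\omega(H(\mu))\le K\,n^{-n/2+o(n)}$, uniformly in $K$ and
$\mu$.
\end{lemma}

\begin{proof}
We may assume $\omega(H(\mu))>0$. Put $D=n+1$, and let $\vol$ be the
Lebesgue measure on $\R^D$, scaled so that the unit ball has volume
$1$. The set
\[
W=\{tx:x\in H(\mu),\ 1\le t\le1+1/n\}
\]
has $\vol(W)\ge\omega(H(\mu))$. For $w\in\R^D$ let
$C(w)=\{y\in S^n:w\cdot y\ge\cos R\}$. Since
$(1+1/n)\cos r_-\le\cos R+2\delta$, every $w\in W$ satisfies
\begin{equation}
\label{eq:edge}
\mu(C(w))\ge n^{-5},\qquad
\mu\{y:w\cdot y>\cos R+2\delta\}\le e^{-\ln^3n}.
\end{equation}

Let $j=\lceil\ln n\rceil$ and $\tau=n^{-7j}$. Choose $w_1,\ldots,w_j$
independently and uniformly from $W$. By H\"older's inequality
\[
\E\,\mu\Bigl(\bigcap_{i=1}^jC(w_i)\Bigr)
=\int\Prob(y\in C(w_1))^j\,d\mu(y)
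\ge\frac{n^{-5j}}{n^{2(j-1)}}=n^2\tau .
\]
Call $(w_1,\ldots,w_j)$ \emph{good} if this intersection has
$\mu$-measure at least $\tau$. As $\mu(S^n)\le n^2$, the tuple is good
with probability at least $\tau/2$.

Consider a good tuple. Let $w=\frac1j\sum_iw_i$ and $\zeta_i=w_i-w$.
The set $C(w)$ contains the intersection, so $\mu(C(w))\ge\tau$. Let
$\sigma_w$ be the probability measure obtained by conditioning $\mu$ on
$C(w)$, and let
\[
\Sigma_w=\int yy^{\mathsf T}\,d\sigma_w(y).
\]
This matrix is positive definite and depends on the tuple only through
$w$. By \eqref{eq:edge}, outside a set of $\sigma_w$-measure at most
$je^{-\ln^3n}/\tau\le n^{-3}$ we have $\zeta_i\cdot y\le2\delta$ for
all $i$. These $j$ numbers sum to zero, so there
$|\zeta_i\cdot y|\le2j\delta$. Everywhere we have
$|\zeta_i\cdot y|\le4$. Consequently all $\zeta_i$ lie in the ellipsoid
\[
E_w=\{\zeta:\zeta^{\mathsf T}\Sigma_w\zeta\le(3j\delta)^2\}.
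\]

Next we bound the volume of $E_w$. Since
$\int y^{\mathsf T}\Sigma_w^{-1}y\,d\sigma_w(y)=D$, the ellipsoid
$\{y:y^{\mathsf T}\Sigma_w^{-1}y\le2D\}$ has $\sigma_w$-measure at
least $1/2$. It therefore meets $S^n$ in a set of $\omega$-measure at
least $\tau/(2K)$, and it contains all segments from the origin to this
set. Hence $(2D)^{D/2}(\det\Sigma_w)^{1/2}\ge\tau/(2K)$ and
\[
\vol(E_w)=\frac{(3j\delta)^D}{(\det\Sigma_w)^{1/2}}
\le\frac{2K}{\tau}\bigl(3j\delta\sqrt{2D}\bigr)^D=K\,n^{-n/2+o(n)}.
\]

The linear map $(w,\zeta_1,\ldots,\zeta_{j-1})\mapsto(w_1,\ldots,w_j)$
has determinant $\pm j^D$, and $|w|\le2$. Estimating the volume of the
set of good tuples from both sides gives
\[
\frac\tau2\,\vol(W)^j\le(2j)^D\bigl(K\,n^{-n/2+o(n)}\bigr)^{j-1}.
\]
The lemma follows by taking $j$-th roots.
\end{proof}

Now we define the martingale. Fix $\beta'$ and $c>0$ with
\[
\beta<\beta'<\tfrac12-a,\qquad 2c<\tfrac12-a-\beta',\qquad
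c<1-\beta/\beta',
\]
and put $\Lambda=\beta'n\ln n$ and $p_i(x)=\pi_i(B(x,R))$. A point $x$
is \emph{active at step $i$} if
\begin{equation}
\label{eq:active}
\sum_{l\le i}p_l(x)\le\Lambda,\qquad
\sum_{l\le i}\pi_l(B(x,r_-))\le e^{-\ln^3n},\qquad
\max_{l\le i}p_l(x)\le n^{-5}.
\end{equation}
This is determined by $\mathcal F_{i-1}$, and an inactive point stays
inactive. Let $M_0(x)=1$ and
\[
M_i(x)=
\begin{cases}
M_{i-1}(x)\,\dfrac{\one[Y_i\notin B(x,R)]}{1-p_i(x)},
&\text{if $x$ is active at step $i$,}\\[2ex]
M_{i-1}(x),&\text{otherwise.}
\end{cases}
\]
For each $x$ this is a nonnegative martingale. From
$(1-p)^{-1}\le e^{p+p^2}$ for $0\le p\le1/2$ we get
\begin{equation}
\label{eq:sup}
M_N(x)\le2e^\Lambda .
\end{equation}

We call two points $x,x'$ \emph{linked} if
$\sum_i\pi_i(L(x,x',R))>n^{-5}$, where the sum runs over the steps at
which both are active. This relation is random. The second lemma says
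that it is sparse for every outcome.

\begin{lemma}
\label{lem:linked}
There is a deterministic $b=n^{-(1/2-a)n+o(n)}$ such that for every $x$
the points linked to $x$ have $\omega$-measure at most $b$. The same
bound holds for the set of points which, for $i=N$, satisfy the second
condition in \eqref{eq:active} but not the third.
\end{lemma}

\begin{proof}
For each step $i$ at which $x$ is active, let $\mu_i$ be the
restriction of $\pi_1+\dots+\pi_i$ to $B(x,R)$. Then
$\mu_i(S^n)\le\Lambda\le n^2$ and $\mu_i\le Nn^{an}\omega$. If $x'$ is
linked to $x$ and $i$ is the last step at which both are active, then
$x'\in H(\mu_i)$. The set in the second assertion is contained in
$\bigcup_iH(\pi_i)$. Since $N=e^{O(n)}$, both claims follow from
Lemma~\ref{lem:volume}.
\end{proof}

The third lemma bounds a high moment of the random measure
$\nu_N=M_N\,\omega$.

\begin{lemma}
\label{lem:moment}
Let $q=n^2$. For every Borel set $V\subseteq S^n$,
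\[
\E\,\nu_N(V)^q\le e\,\bigl(\omega(V)+n^{-2cn}\bigr)^q .
\]
\end{lemma}

\begin{proof}
Fix points $x_l$, $l\in I$, where $|I|\le q$. Let $G_I$ be the event
that $x_l$ and $x_{l'}$ are not linked for any distinct $l,l'\in I$.
Let $A_i$ be the set of $l\in I$ for which $x_l$ is active at step $i$,
and put
\[
\Delta_i=\sum_{l\in A_i}p_i(x_l)^2
+\sum_{l,l'\in A_i,\ l<l'}\pi_i(L(x_l,x_{l'},R)).
\]
By Bonferroni's inequality, the conditional probability that $Y_i$
avoids all caps $B(x_l,R)$ with $l\in A_i$ is at most
\[
1-\sum_{l\in A_i}p_i(x_l)+\sum_{l,l'\in A_i,\ l<l'}\pi_i(L(x_l,x_{l'},R))
\le e^{\Delta_i}\prod_{l\in A_i}(1-p_i(x_l)).
\]
Since $\Delta_i$ is determined by $\mathcal F_{i-1}$, the process
$e^{-\Delta_1-\dots-\Delta_i}\prod_{l\in I}M_i(x_l)$ is a
supermartingale. On $G_I$ we have
$\sum_i\Delta_i\le q\Lambda n^{-5}+q^2n^{-5}\le1$. Therefore
\begin{equation}
\label{eq:unlinked}
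\E\Bigl[\one_{G_I}\prod_{l\in I}M_N(x_l)\Bigr]\le e .
\end{equation}

For any outcome and any $x_1,\ldots,x_q$, there is a maximal set
$I\subseteq\{1,\ldots,q\}$ for which $G_I$ holds. Each $x_l$ with
$l\notin I$ is linked to a point with index in $I$. By
Lemma~\ref{lem:linked} it lies in a set of measure at most $qb$ that is
determined by the outcome and by the points with index in $I$. We sum
over all possible $I$ and integrate out the other variables, using
\eqref{eq:sup}. This gives
\[
\nu_N(V)^q\le\sum_{I\subseteq\{1,\ldots,q\}}(2qbe^\Lambda)^{q-|I|}
\int_{V^I}\one_{G_I}\prod_{l\in I}M_N(x_l)\,d\omega^I .
\]
By \eqref{eq:unlinked} the expectation of the right-hand side is at
most $e(\omega(V)+2qbe^\Lambda)^q$, and $2qbe^\Lambda\le n^{-2cn}$ by
the choice of $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
We have $\E\,\nu_N(S^n)=1$. Lemma~\ref{lem:moment} and Jensen's
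inequality give $\E\,\nu_N(S^n)^2\le1+o(1)$. So $\nu_N(S^n)=1+o(1)$
with probability $1-o(1)$.

By Lemma~\ref{lem:moment} and Markov's inequality, a fixed set $V$
violates
\[
\nu_N(V)\le(1+n^{-1/2})\bigl(\omega(V)+n^{-2cn}\bigr)
\]
with probability at most $\exp(-n^{3/2}/2)$. We apply this to the
$e^{O(n\ln n)}$ sets $L(z,z',s')$ with $z,z'\in Z$ and $s'\in[0,4]$ a
multiple of $n^{-3}$. For any $y,y',s$, one of these sets lies between
$L(y,y',s)$ and $L(y,y',s+n^{-2})$. So with probability $1-o(1)$
\begin{equation}
\label{eq:flat}
\nu_N(L(y,y',s))\le(1+n^{-1/2})
\bigl(\omega(L(y,y',s+n^{-2}))+n^{-2cn}\bigr)
\end{equation}
for all $y,y',s$.

Fix an outcome with both properties. We estimate the mass of the points
that are inactive at step $N$. By Fubini's theorem and \eqref{eq:flat},
\[
\int\sum_{i=1}^Np_i(x)\,d\nu_N(x)
=\sum_{i=1}^N\int\nu_N(B(y,R))\,d\pi_i(y)\le(1+o(1))N\omega_r .
\]
So the first condition in \eqref{eq:active} fails on a set of mass at
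most $\beta/\beta'+o(1)$. In the same way, and by \eqref{eq:deep}, the
second condition fails on a set of mass at most
\[
2N\bigl(\omega_{r_-+n^{-2}}+n^{-2cn}\bigr)e^{\ln^3n}=o(1).
\]
The remaining inactive points have mass at most $2be^\Lambda=o(1)$ by
Lemma~\ref{lem:linked} and \eqref{eq:sup}.

Let $\nu$ be the restriction of $\nu_N$ to the points active at step
$N$. Its mass is at least $1-\beta/\beta'-o(1)\ge c$, and
\eqref{eq:flat} gives the rest of \eqref{eq:dual}. If such a point $x$
lies in some $B(Y_i,R)$, then $M_N(x)=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:list}}
\label{sec:list}

\subsection{The lower bound}

The first lemma transfers Proposition~\ref{prop:dual} to any set of
configurations that is not too small.

\begin{lemma}
\label{lem:entropy}
For $0<\beta<1/2$ there are $c,C>0$ with the following property. Let
$N\omega_r\le\beta n\ln n$ and $\kappa>0$, and let
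$\mathcal C\subseteq(S^n)^N$ be a Borel set with
$\omega^N(\mathcal C)\ge e^{-\kappa N}$. Then there are a tuple
$(y_1,\ldots,y_N)\in\mathcal C$ and a measure $\nu$ satisfying
\eqref{eq:dual} such that
\[
\sum_{i=1}^N\nu(B(y_i,R))\le C\kappa .
\]
\end{lemma}

\begin{proof}
Put $a=(1/2-\beta)/2$ and $K=n^{an}$. Let $(X_1,\ldots,X_N)$ be uniform
on $\mathcal C$, and let $f_i$ be the conditional density of $X_i$ with
respect to $\omega$, given $X_1,\ldots,X_{i-1}$. Set $Y_i=X_i$ if
$f_i(X_i)\le K$, and $Y_i=*$ otherwise. Then
Proposition~\ref{prop:dual} applies, with the filtration generated by
the $X_i$.

Since $\prod_if_i(X_i)=1/\omega^N(\mathcal C)$ almost surely,
\[
\kappa N\ge\sum_{i=1}^N\E\int f_i\ln f_i\,d\omega
=\sum_{i=1}^N\E\int(f_i\ln f_i-f_i+1)\,d\omega .
\]
The last integrand is nonnegative, and it is at least $(\ln K-1)f_i$
where $f_i>K$. So the expected number of skipped steps is at most
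$\kappa N/(\ln K-1)=O(\kappa/\omega_r)$. With probability at least
$1/2$ their number is at most twice this bound. Choose such an outcome
for which the measure $\nu$ of Proposition~\ref{prop:dual} exists. Only
skipped steps contribute to $\sum_i\nu(B(X_i,R))$, and each contributes
at most $3\omega_r$ by \eqref{eq:capmass}.
\end{proof}

This will give a point lying in few caps. We want to move it out of all
of them at once, which may be impossible if two of them approach it
from opposite sides. To exclude this, fix $\gamma'\in(\gamma,1/3)$ and
put $r_+=r+n^{\gamma'-1}$. Call a pair $y,y'$ \emph{wide} if
\[
y\cdot y'\le\cos^2r-n^{-1/3}.
\]
Call a tuple $(y_i)$ \emph{regular} if
\[
\sum_{i<l:\ y_i,y_l\text{ wide}}\omega(L(y_i,y_l,r_++n^{-2}))\le\frac1n .
\]
Every subtuple of a regular tuple is regular.

\begin{lemma}
\label{lem:regular}
The list $P$ in Theorem~\ref{thm:list} is regular with probability
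$1-o(1)$.
\end{lemma}

\begin{proof}
Let $s=r_++n^{-2}$. By Fubini's theorem, the expectation of the sum is
at most $(m\omega_s)^2$ times the probability that two independent
uniform points $y,y'$ of a cap $B(x,s)$ form a wide pair. Write
$y=x\cos\theta+v\sin\theta$ and $y'=x\cos\theta'+v'\sin\theta'$, where
$v,v'$ are independent uniform unit vectors orthogonal to $x$. Then
\begin{equation}
\label{eq:cosine}
y\cdot y'=\cos\theta\cos\theta'+\sin\theta\sin\theta'\;v\cdot v' .
\end{equation}
Here $\cos\theta\cos\theta'\ge\cos^2s\ge\cos^2r-\frac12n^{-1/3}$, so a
wide pair has $v\cdot v'\le-\frac12n^{-1/3}$. By \eqref{eq:growth} and
\eqref{eq:concentration} the expectation is at most
\[
\exp\bigl(2n^\gamma+O(n^{\gamma'})-n^{1/3}/8\bigr)=o(1/n).
\]
Now apply Markov's inequality.
\end{proof}

The next lemma says that thin regular coverings are extremely rare.

\begin{lemma}
\label{lem:rare}
Fix $0<\beta<1/2$ and let $N\omega_r\le\beta n\ln n$. The set
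$\mathcal C$ of regular tuples $(y_1,\ldots,y_N)$ with
$\bigcup_iB(y_i,r)=S^n$ satisfies
$\omega^N(\mathcal C)<\exp(-2n^\gamma N)$.
\end{lemma}

\begin{proof}
Suppose not, and take the tuple and the measure $\nu$ given by
Lemma~\ref{lem:entropy} with $\kappa=2n^\gamma$. We claim that there is
a point $x$ such that
\begin{enumerate}
\item[(a)] the set $J=\{i:d(x,y_i)\le R\}$ has at most $n^\gamma\ln n$
  elements,
\item[(b)] $d(x,y_i)>r_-$ for all $i$,
\item[(c)] no two of the centers in $B(x,r_+)$ form a wide pair.
\end{enumerate}
By Markov's inequality, (a) fails on a set of $\nu$-measure
$O(1/\ln n)$. By \eqref{eq:dual} and \eqref{eq:deep}, (b) fails on a
set of measure at most $N(2\omega_{r_-+n^{-2}}+n^{-cn})=o(1)$. By
\eqref{eq:dual} and regularity, (c) fails on a set of measure at most
$2/n+N^2n^{-cn}=o(1)$. Since $\nu(S^n)\ge c$, the claim follows.

Write the centers in $B(x,r_+)$ as
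$y_i=x\cos\theta_i+v_i\sin\theta_i$, with $r_-<\theta_i\le r_+$ and
unit vectors $v_i$ orthogonal to $x$. By (c) and \eqref{eq:cosine},
distinct indices $i,l$ satisfy
\[
\sin\theta_i\sin\theta_l\;v_i\cdot v_l
>\cos^2r-n^{-1/3}-\cos^2r_-\ge-2n^{-1/3},
\]
and so $v_i\cdot v_l\ge-O(n^{-1/3})$. Define
\[
h=-2\delta\sum_{i\in J}v_i,\qquad x'=\frac{x+h}{|x+h|}.
\]
We show that $x'$ lies in no cap $B(y_l,r)$, which contradicts the
definition of $\mathcal C$.

We have $d(x,x')\le|h|\le2\delta|J|<r_+-r$, so the centers outside
$B(x,r_+)$ do not cover $x'$. For a center $y_l$ in $B(x,r_+)$,
\[
(x+h)\cdot y_l=\cos\theta_l-2\delta\sin\theta_l\sum_{i\in J}v_i\cdot v_l .
\]
The terms with $i\ne l$ increase the right-hand side by at most
$O(\delta|J|n^{-1/3})$. This is $o(\varepsilon)$ because $\gamma<1/3$.
If $l\notin J$, then $\cos\theta_l\le\cos r-\varepsilon\sin r$. If
$l\in J$, then $\cos\theta_l\le\cos r+\delta\sin r$, while the term
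$i=l$ contributes $-(2+o(1))\delta\sin r$. In both cases
$(x+h)\cdot y_l<\cos r$. Since $|x+h|\ge1$ and $\cos r>0$, we conclude
that $x'\cdot y_l<\cos r$.
\end{proof}

Now fix $0<\beta<1/2$ and put $N=\lfloor\beta n\ln n/\omega_r\rfloor$,
so that $N\le m$. If $P$ is regular and $\mathcal N(P,r)\le N$, then
some subtuple of $P$ of length $N$ belongs to $\mathcal C$. Since
\begin{equation}
\label{eq:count}
\binom mN\le\Bigl(\frac{em}{N}\Bigr)^N\le(m\omega_r)^N,
\end{equation}
this has probability at most $\exp(-n^\gamma N)$ by
Lemma~\ref{lem:rare}. Together with Lemma~\ref{lem:regular} we obtain
$\omega_r\,\mathcal N(P,r)>\beta n\ln n$ with probability $1-o(1)$.

\subsection{The relaxation and the greedy algorithm}

Put $m_0=\lceil n^2/\omega_r\rceil$. With probability $1-o(1)$ the
points $P_1,\ldots,P_{m_0}$ have the following two properties for all
$x\in S^n$:
\begin{enumerate}
\item[(i)] at least $(1-o(1))n^2$ of them lie in $B(x,r-\varepsilon)$,
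\item[(ii)] for each integer $1\le l\le n$, at most $n^2e^{O(l)}$ of
  them lie in $B(x,r+l/n)$.
\end{enumerate}
To see this, consider the caps with centers in $Z$ and radii
$r-\varepsilon-n^{-3}$ or $r+l/n+n^{-3}$. The number of points in each
is binomial with mean at least $(1-o(1))n^2$. By Chernoff's bound it is
within a factor $1\pm n^{-1/4}$ of its mean, except with probability
$\exp(-\Omega(n^{3/2}))$. A union bound and \eqref{eq:growth} give (i)
and (ii).

By (i), weights $(1+o(1))n^{-2}$ on the first $m_0$ points are feasible
for the relaxation, so $\omega_r\,\mathcal N^*(P,r)\le1+o(1)$.
Integrating the constraints gives $\omega_r\,\mathcal N^*(P,r)\ge1$.

Algorithm~\ref{algo:greedy} is the algorithm of \cite{RV} with its
choices restricted to these points.

\begin{algorithm}[h]
\caption{Greedy selection from the list}\label{algo:greedy}
\begin{algorithmic}[1]
\State $U\gets S^n$, $I\gets\emptyset$
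\While{the caps $B(P_i,r)$, $i\in I$, do not cover $S^n$}
\State Find $i\le m_0$ maximizing $\omega(U\cap B(P_i,r-\varepsilon))$
\State $I\gets I\cup\{i\}$, $U\gets U\setminus B(P_i,r-\varepsilon)$
\EndWhile
\end{algorithmic}
\end{algorithm}

The last lemma completes the proof of Theorem~\ref{thm:list}. It gains
a factor of two over the analysis in \cite{RV} by working at distance
about $n^{-1/2}$ from an uncovered point, rather than at distance
$\varepsilon$. The use of this scale is due to Dumer \cite{Dumer}.

\begin{lemma}
\label{lem:greedy}
If \textup{(i)} and \textup{(ii)} hold, then
Algorithm~\ref{algo:greedy} stops within
$(1/2+o(1))\,n\ln n/\omega_r$ iterations.
\end{lemma}

\begin{proof}
By (i) and averaging over the $m_0$ points, each iteration removes a
fraction at least $(1-o(1))\omega_r$ of $U$. So after $t$ iterations
$\omega(U)\le\exp(-(1-o(1))\omega_rt)$. It suffices to show that
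$\omega(U)\ge n^{-n/2-o(n)}$ as long as some point $z$ has distance
more than $r$ from all selected centers.

Let $\eta=1/(\sqrt n\ln^2n)$, and let $x=z\cos\theta+v\sin\theta$ be
uniform in $B(z,\eta)$. Consider a selected center
$y=z\cos\varphi+v'\sin\varphi$, where $\varphi=r+u/n$ with $u>0$. If
$x\in B(y,r-\varepsilon)$, then $\varphi\le r+\eta$, and
\eqref{eq:cosine} gives
\[
\eta\;v\cdot v'\ge\cos(r-\varepsilon)-\cos\varphi
\ge\tfrac12(\varepsilon+u/n)\sin r .
\]
By \eqref{eq:concentration} this has probability at most
$\exp(-\Omega((1+u^2)\ln^2n))$. We group the centers according to
$l=\lceil u\rceil$ and use (ii):
\[
\Prob(x\notin U)\le\sum_{l=1}^n n^2e^{O(l)}\exp(-\Omega(l^2\ln^2n))=o(1).
\]
Hence $\omega(U)\ge\omega_\eta/2\ge(\eta/\pi)^n/2=n^{-n/2-o(n)}$.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Greedy algorithms of limited precision}

The algorithm of \cite{RV} maximizes over the whole sphere in every
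iteration. One can approximate this step by searching a large random
sample, or one can carry it out up to a small random error.
Theorem~\ref{thm:sequential} applies to both versions, and to any other
rule in place of the greedy one.

\begin{corollary}
\label{cor:precision}
Fix $r\in(0,\pi/2)$ and $0<a<1/2$. Suppose that centers are placed one
at a time, each in one of the following two ways:
\begin{enumerate}
\item[(a)] at most $n^{an}$ new independent uniform points are drawn,
  and one of them is selected;
\item[(b)] a target point $z$ is selected, and the center is drawn
  uniformly from $B(z,n^{-a})$.
\end{enumerate}
The selections may depend arbitrarily on everything seen so far. Then
with probability $1-o(1)$ the caps of radius $r$ do not cover $S^n$
before their density reaches $(1/2-a-o(1))\,n\ln n$.
\end{corollary}

\begin{proof}
In case (a) the conditional distribution of the next center is at most
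$n^{an}\omega$ by the union bound. In case (b) it is at most
$(\pi n^a)^n\omega$ by \eqref{eq:growth}. Apply
Theorem~\ref{thm:sequential} with a parameter slightly larger than $a$.
\end{proof}

In particular, the constant $1/2$ cannot be improved with $n^{o(n)}$
candidates per step, or with random placement errors of size
$n^{-o(1)}$.

\subsection{Multiple coverings from longer lists}

The restriction $\gamma<1/3$ in Theorem~\ref{thm:list} comes from the
move in Lemma~\ref{lem:rare}, and we do not know whether it can be
removed. The move is not needed for \emph{$k$-fold coverings}, in which
every point lies in at least $k$ caps, once $k$ is large enough.

\begin{corollary}
\label{cor:multiple}
Fix $r\in(0,\pi/2)$ and $0<\beta<1/2$. There is $c'>0$ such that the
following hold for large $n$ and all $k\ge1$.
\begin{enumerate}
\item[(a)] If $N\omega_r\le\beta n\ln n$, then $N$ independent uniform
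  caps of radius $r$ form a $k$-fold covering with probability at most
  $e^{-c'kN}$.
\item[(b)] If $m\omega_r\ge n^2$ and $c'k\ge2\ln(m\omega_r)$, then with
  probability $1-o(1)$ a list of $m$ independent uniform caps of radius
  $r$ contains no $k$-fold covering, by distinct entries, of density at
  most $\beta n\ln n$.
\end{enumerate}
\end{corollary}

\begin{proof}
A $k$-fold covering and a measure satisfying \eqref{eq:dual} have
$\sum_i\nu(B(y_i,R))\ge ck$. So (a) follows from
Lemma~\ref{lem:entropy} with $c'=c/(2C)$ and $\kappa=c'k$. Part (b)
follows from (a) and \eqref{eq:count}.
\end{proof}

For any fixed $\rho>0$, a suitable number $m=e^{O(n)}$ of random points
form a $\rho$-net with high probability. For such lists part (b)
applies already with $k=O(n)$.

\subsection{Covering Euclidean space}

Periodic coverings of $\R^n$ are coverings of a torus
$\mathbb T=\R^n/\Gamma$. Let $d$ be its flat metric and $\omega$ its
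normalized volume. We assume that all nonzero vectors of the lattice
$\Gamma$ have length at least $20$ and that $1/\omega_1=e^{O(n)}$. Such
lattices exist by the Minkowski--Hlawka theorem.

\begin{theorem}
Under these assumptions Theorems~\ref{thm:list}
and~\ref{thm:sequential} and Corollaries~\ref{cor:precision}
and~\ref{cor:multiple} hold for balls of radius $r=1$ in $\mathbb T$.
\end{theorem}

\begin{proof}
We have $\omega_s=s^n\omega_1$ for $s\le10$. This gives all the
estimates for measures of balls and for the size of $Z$ that we used.
The diameter of $\mathbb T$ is $O(1/\omega_1)$, so in the proof of
Proposition~\ref{prop:dual} we may let $s'$ range up to the diameter
plus one. Otherwise the geometry of the sphere entered only in
Lemma~\ref{lem:volume} and through \eqref{eq:cosine}.

In Lemma~\ref{lem:volume}, cover $\mathbb T$ by $e^{O(n)}$ unit balls
and treat the part of $H(\mu)$ in each of them separately. Take the
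center of such a ball as the origin, identify $B(0,3)$ isometrically
with a Euclidean ball, and restrict $\mu$ to it. Put $\hat y=(y,1)$ and
\begin{align*}
W&=\{(x,t):x\in H(\mu)\cap B(0,1),\ 0\le t-(R^2-|x|^2)/2\le1/n\},\\
C(w)&=\{y\in B(0,3):w\cdot\hat y\ge|y|^2/2\}.
\end{align*}
For $w=(x,t)\in W$, the number $w\cdot\hat y-|y|^2/2$ exceeds
$(R^2-|x-y|^2)/2$ by an amount in $[0,1/n]$. So \eqref{eq:edge} holds
with $w\cdot\hat y$ in place of $w\cdot y$ and $|y|^2/2$ in place of
$\cos R$. Define $\Sigma_w$ using $\hat y$. The cone with apex $0$ over
$A\times\{1\}$ has Lebesgue measure $1/(n+1)$ times that of $A$. The
rest of the proof is therefore unchanged up to factors $e^{O(n)}$.

In Section~\ref{sec:list}, call a pair wide if
$d(y,y')^2\ge2+n^{-1/3}$. Write points near $x$ as $y=x+\theta v$ with
a unit vector $v$, and replace \eqref{eq:cosine} by
\[
|y-y'|^2=\theta^2+\theta'^2-2\theta\theta'\,v\cdot v' .
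\]
A wide pair in Lemma~\ref{lem:regular} then has
$v\cdot v'\le-\frac13n^{-1/3}$, which suffices. In Lemma~\ref{lem:rare}
we again get $v_i\cdot v_l\ge-O(n^{-1/3})$. We take $x'=x+h$, and the
same two cases give $|x'-y_l|\ge\theta_l-h\cdot v_l>1$. Finally, in
Lemma~\ref{lem:greedy} the inequality
$|x-y|\ge\varphi-\theta\,v\cdot v'$ shows that $x\in B(y,1-\varepsilon)$
forces $\eta\,v\cdot v'\ge\varepsilon+u/n$.
\end{proof}

\end{document}
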